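# Escaping Local Minima with Stochastic Gradients under Sample-Wise Correlated Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The correlated negative curvature (CNC) condition is used to show that the sampling noise of stochastic gradient descent (SGD) escapes strict saddle points at a dimension-free rate. We show that when CNC holds sample by sample, as it does in half-space learning, the same noise also escapes spurious local minima.

We minimize an average of $l$-Lipschitz $C^2$ losses over a compact convex set of diameter $D$. Each loss satisfies sample-wise CNC and has no stationary points other than its own minimizers. The average itself can have any smooth landscape. We prove that SGD with a small stepsize visits an $\epsilon$-global minimizer. Normalized SGD does so within $2\exp(l^2D^2/(2\epsilon^2))$ expected steps, whatever the dimension $d$ and the number of samples. If the losses also have Lipschitz gradients and Hessians, and gradient norms bounded away from zero, a two-gradient variant needs $\exp(O(1/\epsilon))$ steps. Both exponents have the optimal order among randomized first-order algorithms.

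For such losses, sample-wise CNC is also necessary for SGD to succeed on all data sets and domains. CNC for the average alone does not suffice. Methods that query only the full objective on the domain can need $\exp(\Omega(d))$ queries, whatever noise they inject.

## 1 Introduction

This paper studies the global minimization of a nonconvex finite sum,

$$\min_{x\in X} f(x):=\frac1n\sum_{z=1}^n f_z(x),\tag{1}$$

where $X\subset\mathbb R^d$ is compact and convex with diameter $D$. For general smooth functions this takes a number of queries exponential in $d$ (Nemirovski and Yudin, 1983). Most work therefore seeks second-order stationary points, where the gradient is small and the Hessian is nearly positive semi-definite.

Gradient methods reach such points with the help of perturbations. One approach injects isotropic noise (Ge et al., 2015; Jin et al., 2017). Another uses the anisotropic noise already present in SGD. Daneshmand et al. (2018) introduced the CNC condition, which asks stochastic gradients to have a component along the direction of most negative curvature. They derived dimension-free rates from it and verified it for half-space learning. Liang et al. (2021) combined one SGD step with variance reduction in the CNC-SCSG method, and argued that sampling noise should have a substantial advantage over injected noise in high dimension.

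At strict saddles of a smooth function that advantage is limited, since isotropic noise costs only a polylogarithmic factor in $d$. Moreover, a second-order stationary point can be a poor local minimum. We ask whether the dimension-free behavior of SGD extends to global minimization.

Our starting point is that the verification of CNC for half-space learning works for every data set, including a single sample. This property turns out to be enough.

**Our contributions.** The positive results in items 1–3 concern Lipschitz $C^2$ losses that have no stationary points other than their own minimizers.

1. Under sample-wise CNC, SGD visits an $\epsilon$-global minimizer of (1). For normalized SGD the expected time depends only on $lD/\epsilon$ (Theorem 1).
2. With Lipschitz gradients and Hessians and gradient norms bounded below, the exponent improves from order $\epsilon^{-2}$ to order $\epsilon^{-1}$ (Theorem 2). The key fact is that each such loss has a quadratic lower bound of rank two, up to an arbitrarily small error.
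3. A family of losses satisfies CNC on all data sets and domains if and only if SGD reaches global minimizers on all of them (Theorem 4).
4. Both exponents are optimal (Theorem 7). Dimension-free bounds are impossible with only the full objective, or with CNC for the average alone (Theorem 8).

Section 5 gives a general framework that also covers policy gradients with log-concave policies. All our guarantees concern the best iterate, and the running times are exponential in a power of $1/\epsilon$. Theorem 7 shows that this dependence cannot be avoided.

## 2 Related works

Three lines of research are closest to ours.

**Escaping saddle points.** Beyond the works above, Zhou (2026) studies the near-optimal complexity of finding approximate local minima of finite sums, and Qiu et al. (2026) prove saddle avoidance when the noise does not excite every direction. These results do not compare the output with the global minimum.

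**Global convergence through noise.** Bounds for Langevin dynamics are in general exponential in $d$ (Raginsky et al., 2017; Xu et al., 2018). Muzellec et al. (2022) obtain dimension-free bounds with injected Gaussian noise and kernel regularization. Azizian et al. (2025) estimate the global convergence time of SGD for small stepsizes and nondegenerate noise, in terms of the barriers of the landscape. Our bounds are non-asymptotic, allow degenerate noise, and do not involve the landscape.

**Half-spaces and quasi-convex losses.** The pocket algorithm keeps the best iterate of a randomly ordered perceptron and eventually finds an optimal classifier (Gallant, 1990). Specialized half-space algorithms have running times whose exponential factor depends only on the margin or norm and the accuracy (Ben-David and Simon, 2000; Zhang et al., 2015; Diakonikolas et al., 2019). They use the fact that each loss depends on one linear form, which we do not assume.

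Normalized gradient descent minimizes a single quasi-convex function (Nesterov, 1984). Its extensions to sums assume that mini-batch averages are locally quasi-convex (Hazan et al., 2015) or that the components share a minimizer (Hu et al., 2019). We assume neither.

Our proofs use several classical ideas: Nesterov's inequality for normalized gradients, the second-order characterization of quasi-convexity (Crouzeix, 1980), $r$-convexity (Avriel, 1972), exponential drift bounds (Hajek, 1982), self-bounding estimates like those of Bach (2010), and the hidden bumps of Nemirovski and Yudin (1983). We prove the forms that we need.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi$ for projection onto $X$, and $t_+=\max\{t,0\}$. The expectation $E_z$ is over a uniform $z\in[n]$. Let $f^*=\min_X f$. A point $x\in X$ is an *$\epsilon$-minimizer* if $f(x)\le f^*+\epsilon$.

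The losses are defined on an open convex set $U$ containing every point within distance $2D$ of $X$. We put $u_z(x)=\nabla f_z(x)/\|\nabla f_z(x)\|$, with $u_z(x)=0$ if the gradient vanishes. A function is *quasi-convex* if its sublevel sets are convex.

**Definition 1 (CNC).** Problem (1) satisfies CNC if $E_z\langle v,\nabla f_z(x)\rangle^2>0$ whenever $x\in X$, the smallest eigenvalue of $\nabla^2 f(x)$ is negative, and $v$ is a corresponding unit eigenvector. Derivatives are taken within the affine hull of $X$.

Daneshmand et al. (2018) and Liang et al. (2021) use a uniform lower bound $\tau$ on this expectation. We will not need one.

**Definition 2 (IFO).** An incremental first-order oracle (IFO) call at $(z,x)$ returns $f_z(x)$ and $\nabla f_z(x)$.

**Assumption 1.** Each $f_z$ is $C^2$ with $\|\nabla f_z\|\le l$ on $U$. Every stationary point of $f_z$ minimizes $f_z$ on $U$.

**Assumption 2 (Sample-wise CNC).** For all $z\in[n]$, $x\in U$ and $v\in\mathbb R^d$,

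$$v^T\nabla^2f_z(x)v<0\quad\Longrightarrow\quad\langle v,\nabla f_z(x)\rangle\neq0.$$

The next assumption is used only for the faster rate.

**Assumption 3.** Each $f_z$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian on $U$, where $L>0$. Moreover $\|\nabla f_z\|\ge l_0>0$ on $X$.

Assumptions 1 and 2 hold for half-space losses $\varphi(\langle a_z,x\rangle)$ with bounded $\varphi'$ and $|\varphi''|\le c|\varphi'|$, the condition used by Daneshmand et al. On bounded $U$ they also hold for $\Phi\circ h_z$, where $h_z$ is smooth and convex and $\Phi$ is smooth with $\Phi'>0$. Examples are the Cauchy regression loss and one minus the softmax probability of the correct class in a linear model.

**Remark 1.** These assumptions place no restriction on the landscape of $f$. Take any $h\in C^2(\mathbb R^d)$ and a bounded $U$, and choose $\mu>0$ with $\nabla^2h+\mu I\succeq I$ on $U$. Then $h$ is the average of the $2d$ functions

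$$h(x)+\tfrac\mu2\|x\|^2-\tfrac{\mu d}{2}x_i^2\pm bx_i,\qquad i\in[d].$$

For large $b$ their gradients do not vanish. A unit vector $v$ orthogonal to such a gradient has $v_i^2\le1/(\mu d)$, so the curvature along $v$ is nonnegative. The difficulty of $h$ appears only in the constant $l$.

## 4 The algorithm

Algorithm 1 is projected SGD with batch size one and three choices of search direction. It has no stationarity test or escape phase.

> **Algorithm 1: SGD for global minimization**
>
> **Require:** $x_0\in X$, stepsize $\eta$, and $\sigma>0$ for the two-point option.
>
> For $t=0,1,2,\dots$
>
> 1. Draw $z\in[n]$ uniformly.
> 2. Form $g_t$ according to the chosen option:
>    - *plain:* $g_t=\nabla f_z(x_t)$;
>    - *normalized:* $g_t=l\,u_z(x_t)$;
>    - *two-point:* $g_t=\nabla f_z(x_t)+2l\xi$, with $\xi$ uniform among $\pm u_z(x_t)$ and $\pm w_z(x_t)$.
> 3. Set $x_{t+1}=\Pi(x_t-\eta g_t)$.

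The two-point option uses the difference of two gradients of the same sample,

$$w_z(x)=\frac{\nabla f_z(x+\sigma u_z(x))-\nabla f_z(x)}{L\sigma}.$$

Variance reduction uses such differences to cancel noise. Here the difference supplies a second noise direction.

**Convergence analysis.** Let $T_\epsilon$ be the first $t$ at which $x_t$ is an $\epsilon$-minimizer.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon>0$ and $x_0\in X$.*

*(a) Normalized SGD with $\eta=\epsilon/l^2$ satisfies*

$$E[T_\epsilon]\le2\exp\Big(\frac{l^2D^2}{2\epsilon^2}\Big).\tag{2}$$

*(b) Choose $l_\epsilon\in(0,l]$ such that $\|\nabla f_z(x)\|\ge l_\epsilon$ whenever $x\in X$ and $f_z(x)\ge\min_Xf_z+\epsilon/2$. Plain SGD has $E[T_\epsilon]<\infty$ for every $0<\eta\le\epsilon l_\epsilon/(2l^3)$. At the largest such stepsize,*

$$E[T_\epsilon]\le2\exp\Big(\frac{2l^4D^2}{l_\epsilon^2\epsilon^2}\Big).$$

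A suitable $l_\epsilon$ always exists, by compactness and Assumption 1.

Part (a) can be read as a rate. Run $N\ge2$ normalized steps of length $D/\sqrt{\ln N}$, which requires knowing only $D$. By Markov's inequality, with probability at least $1-2/\sqrt N$,

$$\min_{t\le N}f(x_t)-f^*\le\frac{lD}{\sqrt{\ln N}}.$$

**Theorem 2.** *Let Assumptions 1–3 hold, and put*

$$\bar L=8L+3\rho D,\qquad C=\max\Big\{\bar L,\ \frac{LD^2\bar L^2}{2l_0^2}\Big\}.$$

*For $0<\epsilon\le l^2/(4C)$, two-point SGD with $\eta=\epsilon/(18l^2)$ and $\sigma=\min\{D,\sqrt{\epsilon/(2C)}\}$ satisfies*

$$E[T_\epsilon]\le\frac{2l^2}{C\epsilon}\exp\Big(\frac{72CD^2}{\epsilon}\Big).$$

A good iterate can be selected without a full pass over the data.

**Corollary 3.** *Let $\bar T$ be any of the bounds in Theorems 1 and 2, and let $\delta\in(0,1)$. Put $N=\lceil2\bar T/\delta\rceil$ and $m=\lceil8l^2D^2\epsilon^{-2}\ln(4(N+1)/\delta)\rceil$. Under the corresponding assumptions, a $2\epsilon$-minimizer can be returned with probability at least $1-\delta$ using at most $(N+1)(m+2)$ IFO calls.*

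The next theorem identifies the condition for leaving saddles with the condition for leaving local minima, when each is required of all data sets and domains.

**Theorem 4.** *Let $\mathcal L$ be a family of functions satisfying Assumption 1 with $U=\mathbb R^d$. An instance is a finite average of members of $\mathcal L$ together with a compact convex domain. The following are equivalent.*

1. *Every instance satisfies CNC.*
2. *Every member of $\mathcal L$ satisfies sample-wise CNC.*
3. *Every member of $\mathcal L$ is quasi-convex.*
4. *For every instance, $x_0$ and $\epsilon$, plain SGD has $T_\epsilon<\infty$ almost surely for all sufficiently small stepsizes.*
5. *For every instance, $x_0$ and $\epsilon$, normalized SGD with $\eta=\epsilon/l^2$ satisfies (2).*

## 5 A general framework

We now allow any search direction $g(x)$, drawn afresh at each step, with $\|g(x)\|\le G$. In this section $X$ may be any closed convex set. For $\kappa>0$ define

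$$\psi_\kappa(t)=\frac{e^{\kappa t}-1}{\kappa}=\int_0^te^{\kappa s}\,ds.$$

This function is nondecreasing in $\kappa$ and tends to $t$ as $\kappa\to0$.

**Definition 3 (Global CNC).** The direction $g$ satisfies $(\kappa,\nu)$-global CNC if

$$f(x)-f(y)\le E\,\psi_\kappa(\langle g(x),x-y\rangle)+\nu\qquad\text{for all }x,y\in X.\tag{3}$$

For unbiased $g$ and $\nu=0$, the limit $\kappa\to0$ of (3) is convexity. For fixed $\kappa$, expanding (3) to second order at an interior point gives

$$\kappa\,E\langle g(x),v\rangle^2\ge-v^T\nabla^2f(x)v.$$

Thus (3) is a form of CNC for pairs of distant points.

**Convergence analysis.**

**Theorem 5.** *Suppose (3) holds. Let $y\in X$, $0<\epsilon\le1/\kappa$ and $\eta=\epsilon/G^2$. Run $x_{t+1}=\Pi(x_t-\eta g(x_t))$ from $x_0\in X$, and let $T$ be the first time that $f(x_t)\le f(y)+\epsilon+\nu$.*

*(a) If $X$ has diameter $D$, then*

$$E[T]\le\frac5{\kappa\epsilon}\Big[\exp\Big(\frac{\kappa G^2D^2}{2\epsilon}\Big)-1\Big].$$

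*(b) If $\|x_0-y\|\le R$ and the integer $N$ is at least $3G^2R^2/\epsilon^2+5/(\kappa\epsilon)$, then*

$$P(T\le N)\ge\frac12\exp\Big(-\frac{\kappa G^2R^2}{2\epsilon}\Big).$$

As $\kappa\to0$, the bound in (a) tends to $\frac52G^2D^2/\epsilon^2$, the usual order for convex problems.

**Proposition 6.** *Global CNC holds in each of the following cases.*

*(a) Under Assumptions 1 and 2, the normalized direction satisfies (3) for every $\kappa>0$, with $G=l$ and $\nu=1/\kappa$.*

*(b) Under Assumptions 1–3 and for $\sigma\le D$, the two-point direction satisfies (3) with $G=3l$, $\kappa=8C/l^2$ and $\nu=C\sigma^2$.*

*(c) Suppose each $f_z$ is $C^2$, has gradient norm at most $l$ on $X$, and varies by at most $B$ on $X$. Suppose also that, for some $\kappa_0>0$ and all $x\in X$, $v$ and $z$,*

$$\kappa_0\langle v,\nabla f_z(x)\rangle^2\ge-v^T\nabla^2f_z(x)v.$$

*Then the plain gradient satisfies (3) with $G=l$, $\kappa=\kappa_0(1+2\ln(1+\kappa_0B))$ and $\nu=0$.*

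*(d) Let $f_z(x)=\varphi(\langle a_z,x\rangle)$ with $\|a_z\|\le1$, $|\varphi'|\le l$ and $|\varphi''|\le c|\varphi'|$. Draw $z$ and put $\varphi'_z=\varphi'(\langle a_z,x\rangle)$. Let $g=l\,\mathrm{sgn}(\varphi'_z)a_z$ with probability $|\varphi'_z|/l$, and $g=0$ otherwise. This unbiased estimator satisfies (3) with $G=l$, $\kappa=c/l$ and $\nu=0$.*

*(e) Let $P_x$ be a positive distribution on a finite set of outcomes. Suppose each $\ln P_x(\omega)$ is differentiable and concave in $x$, with gradient norm at most $G$. Let $f(x)=-E_{\omega\sim P_x}r(\omega)$ for a reward $r\in\{0,1\}$. Then the REINFORCE estimator $g=-r(\omega)\nabla\ln P_x(\omega)$ of Williams (1992) satisfies (3) with $\kappa=1$ and $\nu=0$.*

For the sigmoid loss, (d) applies with $l=1/4$ and $c=1$. On any data in the unit ball and for $\epsilon\le1/4$, it gives $E[T_\epsilon]\le\frac5{4\epsilon}e^{D^2/(8\epsilon)}$.

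Case (e) includes feedforward networks of any depth made of $M$ stochastic binary logistic units. If each unit has its own weights and an input of norm at most one, then $G^2\le M$.

**Remark 2.** Liang et al. (2021) alternate a first-order method $\mathcal A$ with an escape routine that starts with one SGD step. On a domain of diameter $D$, replace that routine by the $N$ steps of Theorem 5(b) with $R=D$. Whatever point of $X$ the method $\mathcal A$ returns, each round then visits an $(\epsilon+\nu)$-minimizer with probability at least $\frac12e^{-\kappa G^2D^2/(2\epsilon)}$.

## 6 Lower bounds

**Theorem 7.** *Let $l,D,\epsilon>0$, and let $k$ be an integer with $1\le k\le10^{-8}l^2D^2/\epsilon^2$. There is a distribution over problems (1) with $d=k$, $n=2k$ and a common domain of diameter $D$, such that:*

*(a) Assumptions 1 and 2 hold, and $\|\nabla f_z\|\ge l/12$ on $U$.*

*(b) Every randomized algorithm making at most $Q$ IFO calls returns an $\epsilon$-minimizer with probability at most $(Q+1)e^{-k/8}$.*

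*(c) If $k\le lD/\epsilon$, Assumption 3 holds with $L=O(l/D)$ and $\rho=O(l/D^2)$.*

*(d) If $k\le10^{-8}\kappa l^2D^2/\epsilon$, the plain gradient satisfies $(\kappa,0)$-global CNC.*

Taking $k$ as large as allowed and using Corollary 3, the IFO complexity under Assumptions 1 and 2 is

$$\exp\big(\Theta(l^2D^2/\epsilon^2)\big)\qquad\text{as }lD/\epsilon\to\infty,$$

in the worst case over $d$ and $n$. The exponent is the oracle complexity of Lipschitz convex minimization. Part (c) shows that the order $1/\epsilon$ in Theorem 2 is optimal. Part (d) shows that the exponent in Theorem 5(a) is optimal up to a constant factor when it is large.

The last theorem shows that both access to individual samples and the sample-wise form of CNC matter.

**Theorem 8.** *Let $X$ be the unit ball of $\mathbb R^d$, let $n=2$, and restrict queries to $X$. In each part below there is a distribution over problems whose losses have their first three derivatives bounded by absolute constants.*

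*(a) Assumptions 1–3 hold and plain SGD, with an absolute constant stepsize, has $E[T_{1/2}]=O(1)$. Every randomized algorithm making at most $Q$ queries to $f$ and its derivatives of all orders returns a $\frac12$-minimizer with probability at most $(Q+1)e^{-d/8}$.*

*(b) The average satisfies CNC with the uniform constant $\tau=1$. Every randomized algorithm making at most $Q$ IFO calls returns a $\frac12$-minimizer with probability at most $(Q+1)e^{-d/32}$.*

Part (a) applies to projected full-gradient methods with any injected noise, including Langevin dynamics at any temperature.

## 7 Proof sketches

Fix a global minimizer $y$ and a point $x$ with $f(x)>f(y)+\epsilon$. We divide the samples into two groups. Complete proofs are in the appendix.

**Samples with smaller loss at $y$.** Sample-wise CNC implies that the gradient step of such a sample points toward $y$. Its component in that direction is at least proportional to $f_z(x)-f_z(y)$.

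**The remaining samples.** Their steps can point anywhere. At a spurious local minimum they cancel the first group on average, so the usual analysis of $E\|x_t-y\|^2$ fails.

**Proof sketch of Theorem 1.** We instead follow $V_t=\exp(-\theta\|x_t-y\|^2)$ for a large $\theta$. An unhelpful step can at worst reduce $V_t$ to zero, while a helpful one multiplies it by a large factor. Hence $V_t$ grows in expectation until an $\epsilon$-minimizer is reached. Since $V_t$ stays between $e^{-\theta D^2}$ and $1$, this bounds the expected time. No volume estimate is used, so $d$ does not appear.

**Proof sketch of Theorem 2.** We move from $x$ along $u_z(x)$ until the tangent hyperplane of the level set passes through $y$. Comparing losses at that point bounds the failure of convexity by the components of $x-y$ along $u_z(x)$ and $w_z(x)$. Noise in these two directions then yields (3).

## 8 Conclusion

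Under Assumption 1, sample-wise CNC makes SGD a global optimizer. The normalized method has a dimension-free running time whose exponent is optimal up to a constant factor. For global minimization, access to sampling noise can be exponentially more useful than injected noise.

Two questions remain open. We do not know the optimal exponent for smooth losses whose gradient norms are not bounded below. We also do not know whether plain SGD attains the exponent $1/\epsilon$ under Assumptions 1–3 without the additional condition in Proposition 6(c).

## Appendix A Detailed proofs

### A.1 Lemmas for a single loss

**Lemma 9.** *Let Assumptions 1 and 2 hold. If $p,q\in U$, $\nabla f_z(p)\ne0$ and $\langle\nabla f_z(p),q-p\rangle\ge0$, then $f_z(q)\ge f_z(p)$. Consequently, for all $x,y\in X$,*

$$f_z(x)-f_z(y)\le l\,\langle u_z(x),x-y\rangle_+.\tag{4}$$

*Proof.* Put $v=q-p$ and $\phi(t)=f_z(p+tv)$. First assume $\phi'(0)>0$, and suppose that $\phi'$ has a first zero $t_*\in(0,1]$. On $[0,t_*]$ we have $\phi(t)\ge\phi(0)>\inf_Uf_z$. By Assumption 1, $\nabla f_z$ does not vanish on this compact segment.

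At $p+tv$, put $H=\nabla^2f_z$, $b=\nabla f_z/\|\nabla f_z\|^2$ and $v_\perp=v-\phi'(t)b$. Then $\langle v_\perp,\nabla f_z\rangle=0$, so $v_\perp^THv_\perp\ge0$ by Assumption 2. Therefore

$$\phi''(t)\ge v^THv-v_\perp^THv_\perp=\phi'(t)\,b^TH(v+v_\perp)\ge-K\phi'(t)$$

on $[0,t_*]$, for some finite $K$. This gives $\phi'(t_*)\ge e^{-Kt_*}\phi'(0)>0$, a contradiction. Hence $f_z(q)>f_z(p)$. If $\phi'(0)=0$, apply this conclusion to $q+s\nabla f_z(p)$ and let $s\downarrow0$.

If $\nabla f_z(x)=0$, then (4) follows from Assumption 1. Otherwise put $s=\langle u_z(x),x-y\rangle_+\le D$ and $q=y+su_z(x)\in U$. Then $\langle u_z(x),q-x\rangle\ge0$, so $f_z(x)\le f_z(q)\le f_z(y)+ls$. ∎

**Lemma 10 (Rank-two lower bound).** *Let Assumptions 1–3 hold, let $0<\sigma\le D$, and let $x,y\in X$. Put*

$$m=\max\{|\langle u_z(x),y-x\rangle|,\ |\langle w_z(x),y-x\rangle|\}.$$

*Then*

$$f_z(y)\ge f_z(x)+\langle\nabla f_z(x),y-x\rangle-C(m^2+\sigma^2).$$

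*Proof.* Write $u=u_z(x)$, $w=w_z(x)$, $h=y-x$, $\gamma=\|\nabla f_z(x)\|$ and $M=\max\{m,\sigma\}$. Since $\|w\|\le1$, we have $M\le D$. It suffices to prove the inequality with error $CM^2$.

If $\bar LM>l_0$, smoothness bounds the error by

$$\frac{LD^2}2\le\frac{LD^2\bar L^2}{2l_0^2}M^2\le CM^2.$$

Now suppose $\bar LM\le l_0$. For $|s|\le2M$, the point $x+su$ lies in $U$. Put $g_s=\nabla f_z(x+su)$, and note that $\|g_s\|\ge\gamma-2LM>0$. With $b=\nabla^2f_z(x)u$, the Lipschitz Hessian gives

$$\|g_s-g_0-sb\|\le\rho s^2/2,\qquad\|Lw-b\|\le\rho\sigma/2.$$

Define

$$F(s)=\langle g_s,h-su\rangle=\gamma(\langle u,h\rangle-s)+r(s),\qquad r(s)=\langle g_s-g_0,h-su\rangle.$$

For $|s|\le2M$,

$$|r(s)|\le L|s|\,|\langle w,h\rangle|+\frac{\rho\sigma|s|D}2+\frac{\rho s^2D}2+Ls^2\le(6L+3\rho D)M^2\le\gamma M.$$

As $|\langle u,h\rangle|\le M$, it follows that $F(-2M)\ge0\ge F(2M)$. Choose $s\in[-2M,2M]$ with $F(s)=0$, so that $\gamma s=\gamma\langle u,h\rangle+r(s)$. Lemma 9 at $p=x+su$ and smoothness give

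$$f_z(y)\ge f_z(x+su)\ge f_z(x)+\gamma s-2LM^2\ge f_z(x)+\gamma\langle u,h\rangle-\bar LM^2.\qquad∎$$

### A.2 A lemma for hitting times

**Lemma 11.** *Let $X$ be closed and convex, let $y\in X$, and let $T$ be the first time that the iteration $x_{t+1}=\Pi(x_t-\eta g(x_t))$ lies in a set $S$. Suppose $\|g\|\le G$ and, for some $\kappa,\beta>0$,*

$$E\,e^{\kappa\langle g(x),x-y\rangle}\ge(1+\beta)e^{\kappa\eta G^2/2}\qquad\text{for all }x\in X\setminus S.$$

*Then, for every integer $N\ge0$,*

$$P(T\le N)\ge e^{-\kappa\|x_0-y\|^2/(2\eta)}-(1+\beta)^{-N}.$$

*If $X$ has diameter $D$, then also $E[T]\le(e^{\kappa D^2/(2\eta)}-1)/\beta$.*

*Proof.* Let $V_t=\exp(-\kappa\|x_t-y\|^2/(2\eta))\le1$. Projection is nonexpansive, so

$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\eta\langle g(x_t),x_t-y\rangle+\eta^2G^2.$$

Hence $E[V_{t+1}\mid x_0,\dots,x_t]\ge(1+\beta)V_t$ on the event $\{T>t\}$. Thus $(1+\beta)^{-(t\wedge T)}V_{t\wedge T}$ is a submartingale, and

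$$V_0\le P(T\le N)+(1+\beta)^{-N}.$$

If the diameter is $D$, then $V_t\ge v:=e^{-\kappa D^2/(2\eta)}$. Summing the expected increments gives

$$1\ge E[V_{T\wedge N}]\ge v+\beta v\,E[T\wedge N].$$

Let $N\to\infty$. ∎

### A.3 Proofs for the general framework

**Proof of Theorem 5.** Outside the target set, (3) gives $Ee^{\kappa\langle g(x),x-y\rangle}\ge1+\kappa\epsilon$. The function $(1+s)e^{-s/2}$ is concave on $[0,1]$, equals $1$ at $0$, and exceeds $6/5$ at $1$. It is therefore at least $1+s/5$ on $[0,1]$.

Since $\eta G^2=\epsilon$, Lemma 11 applies with $\beta=\kappa\epsilon/5$. This proves (a). For (b), use $\ln(1+\beta)\ge\kappa\epsilon/6$ to obtain

$$(1+\beta)^{-N}\le e^{-5/6}\,e^{-\kappa G^2R^2/(2\epsilon)},$$

and note that $e^{-5/6}<1/2$. ∎

**Proof of Proposition 6.** In (a)–(d) we fix $z$, prove (3) for $f_z$, and average over $z$. Write $\Delta=f_z(x)-f_z(y)$ and $A=\langle\nabla f_z(x),x-y\rangle$.

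(a) We have $\psi_\kappa(t)+1/\kappa=e^{\kappa t}/\kappa\ge t_+$. The claim follows from (4).

(b) Let $m$ be as in Lemma 10, so that $|A|\le lm$. The variable $\langle g,x-y\rangle$ has mean $A$. With probability at least $1/4$ it equals $A+2lm\ge lm$. Since $\psi_\kappa(t)\ge t+\kappa t_+^2/2$,

$$E\,\psi_\kappa(\langle g,x-y\rangle)\ge A+\frac{\kappa l^2m^2}8=A+Cm^2\ge\Delta-C\sigma^2.$$

The last step is Lemma 10.

(c) The hypothesis makes $e^{\kappa_0f_z}$ convex on $X$. Its tangent inequality at $x$ reads $\kappa_0A\ge1-e^{-s}$, where $s=\kappa_0\Delta\le S:=\kappa_0B$. Put $\gamma=1+2\ln(1+S)$, so that $\kappa=\gamma\kappa_0$. It suffices to show

$$\Phi(s):=\exp(\gamma(1-e^{-s}))\ge1+\gamma s\qquad\text{for }s\le S,$$

because then $e^{\kappa A}\ge1+\kappa\Delta$.

We have $\Phi''(s)=\gamma e^{-s}(\gamma e^{-s}-1)\Phi(s)$. Thus $\Phi$ is convex on $(-\infty,\ln\gamma]$, and there it lies above its tangent $1+\gamma s$ at zero. For $\ln\gamma\le s\le S$,

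$$\Phi(s)\ge e^{\gamma-1}=(1+S)^2\ge1+\gamma S,$$

where we used $1+S\ge2\ln(1+S)$.

(d) By Grönwall's inequality, either $\varphi$ is constant and there is nothing to prove, or $\varphi'$ has a constant sign $\zeta$ and $\ln|\varphi'|$ is $c$-Lipschitz. Put $s=\langle a_z,x\rangle$ and $m=\zeta\langle a_z,x-y\rangle$.

The quantity $|\varphi'(s-\zeta r)|$ is at most $|\varphi'(s)|e^{cr}$ for $r\ge0$, and at least that for $r\le0$. For either sign of $m$, therefore,

$$\Delta=\int_0^m|\varphi'(s-\zeta r)|\,dr\le|\varphi'(s)|\frac{e^{cm}-1}c=\frac{|\varphi'(s)|}{l}\,\psi_{c/l}(lm).$$

The right side equals $E\,\psi_{c/l}(\langle g,x-y\rangle)$.

(e) Concavity gives $\langle g,x-y\rangle\ge r(\omega)\ln(P_y(\omega)/P_x(\omega))$. Hence

$$E\,e^{\langle g,x-y\rangle}\ge P_x(r=0)+P_y(r=1)=1+f(x)-f(y).\qquad∎$$

### A.4 Proofs of convergence

**Proof of Theorem 1.** Let $y$ minimize $f$ on $X$. Suppose that $\|g\|\le l$ and, for some $\epsilon'>0$,

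$$E\langle g(x),x-y\rangle_+\ge\epsilon'\qquad\text{whenever }f(x)>f^*+\epsilon.\tag{5}$$

Take $\kappa=1/\epsilon'$. Since $e^t\ge e\,t_+$ for all real $t$, we get $Ee^{\kappa\langle g(x),x-y\rangle}\ge e$ at these points. For $\eta\le\epsilon'/l^2$, Lemma 11 applies with $\beta=\sqrt e-1>1/2$ and gives

$$E[T_\epsilon]\le2\exp\Big(\frac{D^2}{2\eta\epsilon'}\Big).\tag{6}$$

For the normalized direction, averaging (4) gives (5) with $\epsilon'=\epsilon$. This proves (a).

For the plain gradient,

$$\langle\nabla f_z(x),x-y\rangle_+\ge\frac{l_\epsilon}{l}\Big(f_z(x)-f_z(y)-\frac\epsilon2\Big).$$

Indeed, if the right side is positive, then $\|\nabla f_z(x)\|\ge l_\epsilon$ and (4) applies. Averaging gives (5) with $\epsilon'=\epsilon l_\epsilon/(2l)$, and (6) proves (b). ∎

**Proof of Theorem 2.** By Proposition 6(b), (3) holds with $G=3l$, $\kappa=8C/l^2$ and $\nu\le\epsilon/2$. Also $\kappa\epsilon/2\le1$. Apply Theorem 5(a) with accuracy $\epsilon/2$ and with $y$ a global minimizer. ∎

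**Proof of Corollary 3.** By Markov's inequality, $x_0,\dots,x_N$ contains an $\epsilon$-minimizer with probability at least $1-\delta/2$.

Draw $m$ fresh indices and use them to estimate each $f(x_t)-f(x_0)$. The summands lie in $[-lD,lD]$. By Hoeffding's inequality, all estimates are within $\epsilon/2$ except with probability at most

$$2(N+1)e^{-m\epsilon^2/(8l^2D^2)}\le\delta/2.$$

Return the iterate with the smallest estimate. The run uses at most $2N$ calls and the selection uses $(N+1)m$. ∎

**Proof of Theorem 4.**

(1 ⇒ 2) Take one loss, and let $X$ be a segment through $x$ in the direction $v$.

(2 ⇒ 1) If $v^T\nabla^2f(x)v<0$, then $v^T\nabla^2f_z(x)v<0$ for some $z$. For that sample, $\langle v,\nabla f_z(x)\rangle\ne0$.

(2 ⇒ 4 and 5) This is Theorem 1.

(4 or 5 ⇒ 3) Suppose a loss is not quasi-convex. Its restriction $\phi:[0,1]\to\mathbb R$ to some segment has $\phi(t_0)>b:=\max\{\phi(0),\phi(1)\}$ for some $t_0$. Let $t_1$ be the last point before $t_0$ at which $\phi=b$. The mean value theorem gives $t_2\in(t_1,t_0)$ with $\phi'(t_2)>0$, and $\phi(t_2)>b$ by the choice of $t_1$.

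Take this loss alone, let $X$ be the part of the segment with $t\in[t_2,1]$, and start at $t_2$. Every plain or normalized step projects back to the starting point. Thus $T_\epsilon=\infty$ for $\epsilon<\phi(t_2)-\phi(1)$.

(3 ⇒ 2) A violation of sample-wise CNC gives a strict local maximum of the loss along a line, which contradicts quasi-convexity. ∎

### A.5 Proofs of the lower bounds

Both proofs use the following observation. Suppose a random instance gives the same oracle answers as a fixed reference instance outside a random set $W$. Suppose also that all acceptable outputs lie in $W$, and that each fixed admissible point lies in $W$ with probability at most $\pi$. Then an algorithm with $Q$ queries succeeds with probability at most $(Q+1)\pi$.

To see this, fix the algorithm's random choices and run it on the reference instance. Its queries and output are independent of $W$. If none lies in $W$, the run on the random instance is identical and fails.

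**Proof of Theorem 7.**

*Construction.* Set

$$\lambda=\frac D{2\sqrt k},\quad r=\frac D4,\quad b=\frac l3,\quad\mu=\frac{192\epsilon}{D^2},\quad\alpha=\frac{\mu k}{b^2}=\frac{1728k\epsilon}{l^2D^2}.$$

The bounds on $k$ imply $\epsilon\le10^{-4}lD$ and $\alpha\epsilon\le10^{-3}$. Let $X=[-\lambda,\lambda]^k$, and let $U$ be the open ball of radius $3D$ about the origin. Draw $p$ uniformly from $\{-\lambda,\lambda\}^k$ and put

$$\chi(x)=\Big(1-\frac{\|x-p\|^2}{r^2}\Big)_+^3,\qquad q(x)=\frac\mu2\|x\|^2-2\epsilon\chi(x).$$

Differentiation gives $\|\nabla\chi\|\le6/r$ and $\|\nabla^2\chi\|\le6/r^2$, and $\nabla^2\chi$ is $O(r^{-3})$-Lipschitz. Since $\mu=12\epsilon/r^2$, the function $q$ is convex. On $U$,

$$\|\nabla q\|\le3\mu D+12\epsilon/r=624\epsilon/D\le l/6.$$

Fix a smooth $\phi$ with $\phi(0)=0$, $\phi'(0)=1$ and $-1\le\phi''\le0$, such that $\phi''=-1$ on $[-\frac14,\frac14]$ and $\phi''=0$ outside $[-\frac12,\frac12]$. Then $\frac12\le\phi'\le\frac32$. For $z=(i,s)\in[k]\times\{-1,1\}$, define

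$$h_z(x)=q(x)+sbx_i,\qquad f_z(x)=\alpha^{-1}\phi(\alpha h_z(x)).$$

*Part (a).* On $U$ we have $l/6\le\|\nabla h_z\|\le l/2$, and hence $l/12\le\|\nabla f_z\|\le l$. This gives Assumption 1. Assumption 2 follows from

$$\nabla^2f_z=\phi'\,\nabla^2q+\alpha\phi''\,\nabla h_z\nabla h_z^T\succeq-4\alpha\,\nabla f_z\nabla f_z^T.\tag{7}$$

*Part (b).* On $X$ we have $|q|\le24\epsilon$, so

$$|\alpha h_z|\le24\alpha\epsilon+\alpha b\lambda=24\alpha\epsilon+\sqrt{48\alpha\epsilon}<\tfrac14.$$

Therefore $f_z=h_z-\alpha h_z^2/2$ on $X$. Averaging over $z$ gives

$$f=q-\frac\alpha2q^2-\frac{\alpha b^2}{2k}\|x\|^2=-2\epsilon\chi-\frac\alpha2q^2.$$

Here $\alpha q^2/2\le288\alpha\epsilon^2<\epsilon/2$, while $f(p)\le-2\epsilon$. Every $\epsilon$-minimizer thus lies in $W=\{x:\|x-p\|\le r\}$. Outside $W$, the oracle agrees with the reference instance obtained by deleting $\chi$.

Fix any $x\in\mathbb R^k$. Independently for each $i$, we have $|x_i-p_i|\ge\lambda$ with probability at least $1/2$. Since $r^2=k\lambda^2/4$, membership in $W$ allows at most $k/4$ such coordinates. Hoeffding's inequality gives $P(x\in W)\le e^{-k/8}$, and the observation above proves (b).

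*Part (c).* Now $\alpha=O(1/(lD))$. The formula for the Hessian in (7) gives

$$L=O(\mu+\alpha l^2)=O(l/D),\qquad\rho=O(\epsilon/D^3+\alpha\mu l+\alpha^2l^3)=O(l/D^2).$$

*Part (d).* By (7), Proposition 6(c) applies with $\kappa_0=4\alpha$ and $B=(\phi(\frac14)-\phi(-\frac14))/\alpha=1/(2\alpha)$. It gives the parameter $4\alpha(1+2\ln3)\le13\alpha\le\kappa$. The claim follows because $\psi_\kappa$ is nondecreasing in $\kappa$. ∎

**Proof of Theorem 8.** Draw $p$ uniformly from $\{\pm d^{-1/2}\}^d$. For $\|x\|\le1$ and $s>0$, Hoeffding's inequality gives $P(\langle p,x\rangle>s)\le e^{-ds^2/2}$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For a function $\omega$ chosen below, let

$$f_\pm(x)=-\theta(\langle p,x\rangle)\pm\omega(\langle p,x\rangle).$$

Then $f(x)=-\theta(\langle p,x\rangle)$ and $f^*=-1$. Every $\frac12$-minimizer has $\langle p,x\rangle>\frac12$.

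(a) Take $\omega(t)=At$ with $A=1+\max|\theta'|$. Each $\nabla f_\pm$ is a multiple of $p$ with norm in $[1,2A]$, and each Hessian is a multiple of $pp^T$. Assumptions 1–3 follow, and Theorem 1(b) gives $E[T_{1/2}]=O(1)$.

The function $f$ and all its derivatives vanish outside $W=\{x:\langle p,x\rangle>\frac12\}$. Apply the observation with $\pi=e^{-d/8}$.

(b) Take a smooth $\omega$ that vanishes on $(-\infty,\frac14]$ and has $\omega'=1$ on $[\frac12,\infty)$. If $\nabla^2f(x)$ has a negative eigenvalue, then $\langle p,x\rangle>\frac12$ and the corresponding unit eigenvector is $v=\pm p$. Hence

$$E_z\langle v,\nabla f_z(x)\rangle^2=(\theta')^2+(\omega')^2\ge1.$$

Both losses and their gradients vanish outside $W=\{x:\langle p,x\rangle>\frac14\}$. Apply the observation with $\pi=e^{-d/32}$. ∎
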